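\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A short convergence proof for AEPG]
{A Short Convergence Proof for Adaptive Preconditioned Gradient Descent with Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the convergence theorem of Liu, Nurbekyan, Tian and Yang for adaptive preconditioned gradient descent with energy (AEPG). Two identities describe the iteration, with or without affine constraints. One comparison of a sum with an integral then yields the Polyak--{\L}ojasiewicz rate, the length of the trajectory, and the convex rate. Two assertions of the original theorem are false, and we give counterexamples: the limit need not be a local minimum value, and the convex bound in terms of the initial distance can fail when the metric varies. We prove that bound as stated for constant or nonincreasing metrics, and in a corrected form for all metrics. The other assertions are proved with the original constants or better ones.
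\end{abstract}

\maketitle

\section{Introduction}

This note concerns an energy-adaptive method for the problem
\begin{equation}\label{minp}
\min_{\theta\in\Theta}L(\theta),\qquad \Theta=\{\theta\in\R^n\mid B\theta=b\},
\end{equation}
where $L\in C^1(\R^n)$ and $L^*:=\inf_\Theta L$ is finite. The choice $B=0$, $b=0$ gives the unconstrained problem. A preconditioned gradient method for \eqref{minp} moves along $-T_k\nabla L(\theta_k)$, with
\begin{equation}\label{T}
T_k=P_kG_k^{-1}.
\end{equation}
Here the metric $G_k$ is a symmetric positive definite matrix, and $P_k$ projects onto $\ker B$ orthogonally in this metric.

Liu, Nurbekyan, Tian and Yang \cite{LNTY} control the length of the step by an energy variable $r_k$. Fix $c>-L^*$ and put $l=\sqrt{L+c}$. Given $\theta_0\in\Theta$, $r_0>0$ and a base step size $\eta>0$, their AEPG method is
\begin{equation}\label{aepg}
v_k=T_k\nabla l(\theta_k),\qquad
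r_{k+1}=\frac{r_k}{1+2\eta\|v_k\|^2},\qquad
\theta_{k+1}=\theta_k-2\eta r_{k+1}v_k.
\end{equation}
Their main result is \cite[Theorem 2.10]{LNTY}; its unconstrained version consists of Lemma 2.2 and Theorems 2.1, 2.5 and 2.6 there. It asserts energy stability, a positive lower bound for $r_k$, monotone convergence, and rates for general, Polyak--{\L}ojasiewicz (PL) and convex objectives. Each rate has its own proof, which is given first without constraints and then with them. We ask:

\begin{center}
{\sl Can the PL and convex estimates for AEPG be read off from a single inequality?}
\end{center}

They can, but two assertions of the theorem must be corrected, because they are false as stated. The first is that $L(\theta_k)$ tends to a \emph{local minimum} value. The second is the bound
\begin{equation}\label{printed}
L(\theta_k)-L(\theta^*)\le\frac{2\,l(\theta_0)\,\lambda_n\|\theta_0-\theta^*\|^2}{\eta\,k\,r_k}
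\end{equation}
for a convex $L$ with minimizer $\theta^*$ and \emph{arbitrary} metrics with eigenvalues in $[\lambda_1,\lambda_n]$.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*]
\item {\bf A Short Proof.} Theorem~\ref{main} contains the theorem of \cite{LNTY}, apart from these two assertions. Its proof treats both types of problem at once, applies smoothness once, and solves no recursion. It also lowers the factor $\lambda_n/\lambda_1$ in the length bound to $\sqrt{\lambda_n/\lambda_1}$.
\item {\bf Counterexamples.} We disprove both assertions. For every ratio $\lambda_n/\lambda_1>1$, the bound \eqref{printed} fails even after multiplication by an arbitrary constant.
\item {\bf Corrected Convex Rates.} The bound \eqref{printed} holds for constant or nonincreasing metrics. For all metrics it holds with $\max_{j<k}\|\theta_j-\theta^*\|$ in place of $\|\theta_0-\theta^*\|$. The initial distance can also be kept, at the cost of a slower rate.
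\end{enumerate}

\subsection{Review of Related Literature}
The case $T_k=I$ of \eqref{aepg} is the AEGD method of Liu and Tian \cite{LT}. Feng and Liu \cite{FL} extend it to other concave energies, without preconditioning. Our computations for parts (1), (2) and (4)(i) of Theorem~\ref{main} are condensed from those in \cite{LT,LNTY}. The main saving is in the remaining parts, which occupy Appendix A of \cite{LNTY}.

Linear convergence under the PL condition goes back to Polyak \cite{Po}. Bounding the length of a trajectory by an integral over function values is {\L}ojasiewicz's idea; see \cite{AMA} for descent methods. It is used in \cite[Theorem 4.1]{FL}, where the rates come from separate recursions. We let the same comparison bound the sum of the step sizes too, which is a discrete form of separation of variables.

Convex rates that involve the largest distance to a minimizer, or the radius of a level set, are familiar for variable metrics; see \cite{LW} and, for element-wise AEGD, \cite[Theorem 3.9]{LT}. Nonincreasing metrics belong to the variable metric Fej\'er theory of Combettes and V\~u \cite{CV}. Our convex counterexample builds on the observation of Gupta, Balakrishnan and Ramdas \cite{GBR} that gradient paths of quadratics can be long in high dimension. No result from these papers is assumed below.

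\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\xi\|_A^2=\xi^\top A\xi$, and $A\preceq A'$ when $A'-A$ is positive semidefinite. We set $l^*=\sqrt{L^*+c}$ and
\[
l_k=l(\theta_k),\qquad w_k=L(\theta_k)-L^*,\qquad
s_k=\theta_{k+1}-\theta_k,\qquad g_k=P_k^\top\nabla L(\theta_k).
\]
Without constraints, $g_k=\nabla L(\theta_k)$. When a minimizer $\theta^*\in\Theta$ is given, $e_k=\theta_k-\theta^*$.

\subsection{Organization}
Section~\ref{theory} contains the theorem and its entire proof. Section~\ref{examples} examines the two false assertions, and Section~\ref{discuss} concludes. Appendix~\ref{app} proves the two propositions of Section~\ref{examples}, neither of which is needed for the theorem.

\section{AEPG and theoretical results}\label{theory}

\subsection{Assumptions}
The metrics may be chosen in any way, for instance as $G_k=G(\theta_k)$, subject to
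\begin{equation}\label{ass}
\lambda_1I\preceq G_k\preceq\lambda_nI,\qquad 0<\lambda_1\le\lambda_n.
\end{equation}
This is condition (2.2) of \cite{LNTY}. Theorem 2.10 there writes it as a bound on $\|G(\theta)\|$, but its proof uses \eqref{ass}.

We call $L$ \emph{$\alpha$-smooth}, with $\alpha>0$, if
$L(\theta+s)\le L(\theta)+\nabla L(\theta)^\top s+\frac\alpha2\|s\|^2$ for all $\theta$ and $s$. By Taylor's formula, this follows from the hypothesis $\|\nabla^2L\|\le\alpha$ of \cite{LNTY}. The two step size thresholds of that paper are
\[
\eta_0=\frac{\lambda_1l^*}{\alpha r_0},\qquad
\eta_s=\frac{4l^*}{\alpha r_0^2}\,(\lambda_1r_0-l_0+l^*).
\]

\subsection{Stability, convergence and rates}

\begin{theorem}\label{main}
Let $(\theta_k,r_k)$ be generated by \eqref{T} and \eqref{aepg}, and assume \eqref{ass}. Then $\theta_k\in\Theta$ for all $k$. Parts {\rm(1)} and {\rm(4)(i)} below need no further hypothesis. In the other parts, let $L$ be $\alpha$-smooth.
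\begin{itemize}[leftmargin=2em]
\item[(1)] {\bf Unconditional Energy Stability:} For every $\eta>0$,
\begin{equation}\label{energy}
r_{k+1}^2=r_k^2-(r_{k+1}-r_k)^2-\tfrac1\eta\|s_k\|^2.
\end{equation}
The sequence $r_k$ decreases to a limit $r^*\ge0$, strictly at each step with $g_k\ne0$. Moreover $\sum_k\|s_k\|^2<\eta r_0^2$, so $s_k\to0$.

\item[(2)] {\bf Positive Lower Bound:} If $\eta\le\eta_s$, then $r^*>0$.

\item[(3)] {\bf Monotonic Convergence:} If $\eta\le\eta_0$, then $L(\theta_k)$ decreases to a limit, strictly at each step with $g_k\ne0$. If also $\eta\le\eta_s$, then $\sum_k\|g_k\|^2<\infty$, so $g_k\to0$.

\item[(4)] {\bf Convergence Rates:} Let $k\ge1$.
\begin{itemize}[leftmargin=2em]
\item[(i)] For every $\eta>0$,
\[
\min_{j<k}\|g_j\|^2\le\frac1k\sum_{j<k}\|g_j\|^2
\le\frac{2r_0\lambda_n^2}{\eta r_kk}\Big(\max_{j<k}L(\theta_j)+c\Big).
\]
\item[(ii)] Let $\eta\le\eta_0$, and let the projected PL condition $\frac12\|g_j\|^2\ge\mu w_j$ hold for some $\mu>0$ and all $j$. Then
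\[
w_k\le w_0\exp\Big(-\frac{\mu\eta kr_k}{\lambda_nl_0}\Big),\qquad
\sum_{j=0}^\infty\|s_j\|\le\frac{4}{\sqrt{2\mu}}\sqrt{\frac{\lambda_n}{\lambda_1}}\,\sqrt{w_0}.
\]
In particular, the iterates converge.
\item[(iii)] Let $\eta\le\eta_0$, and let $L$ be convex with a minimizer $\theta^*$ on $\Theta$. Then
\[
w_k\le\frac{2l_0R_k^2}{\eta kr_k},\qquad
R_k:=\max_{j<k}\|e_j\|_{G_j}\le\sqrt{\lambda_n}\,\max_{j<k}\|e_j\|.
\]
If $G_{j+1}\preceq G_j$ for all $j$, then $R_k=\|e_0\|_{G_0}$, and \eqref{printed} holds.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
Put $h_k=\eta r_{k+1}/l_k>0$. Then $s_k=-h_kT_k\nabla L(\theta_k)\in\ker B$, so the iterates stay in $\Theta$. We use the iteration through two identities:
\begin{equation}\label{two}
G_ks_k=-h_kg_k,\qquad \|s_k\|^2=2\eta r_{k+1}(r_k-r_{k+1}).
\end{equation}
The first holds because a $G_k$-orthogonal projection satisfies $G_kP_k=P_k^\top G_k$. In the second, both sides equal $4\eta^2r_{k+1}^2\|v_k\|^2$. Since $P_k$ fixes $\ker B$, we have $\nabla L(\theta_k)^\top\xi=g_k^\top\xi$ for $\xi\in\ker B$. With $\gamma_k=\|g_k\|_{G_k^{-1}}$, the first identity therefore gives
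\begin{equation}\label{d}
d_k:=-\nabla L(\theta_k)^\top s_k=h_k\gamma_k^2=\gamma_k\|s_k\|_{G_k}
=\frac{\|s_k\|_{G_k}^2}{h_k}\ge\frac{\lambda_1\|s_k\|^2}{h_k}.
\end{equation}

(1) The second identity in \eqref{two} is \eqref{energy} rearranged, and the monotonicity of $r_k$ is immediate from \eqref{two}. Summing \eqref{energy} gives
$r_0^2=(r^*)^2+\sum_k(r_k-r_{k+1})^2+\frac1\eta\sum_k\|s_k\|^2$.
The first two terms on the right cannot both vanish, since $r_0>0$.

(4)(i) Sum over $j<k$ the following consequence of \eqref{two} and $r_{j+1}\ge r_k$:
\[
\|g_j\|^2\le\frac{\lambda_n^2\|s_j\|^2}{h_j^2}\le\frac{2\lambda_n^2l_j^2}{\eta r_k}\,(r_j-r_{j+1}).
\]

(2) By smoothness,
\begin{equation}\label{smooth}
d_k-\tfrac\alpha2\|s_k\|^2\le w_k-w_{k+1}=l_k^2-l_{k+1}^2\le2l_k(l_k-l_{k+1}).
\end{equation}
Here $d_k\ge2\lambda_1l_k(r_k-r_{k+1})$ by \eqref{two} and \eqref{d}. Divide by $2l_k$, use $l_k\ge l^*$, and sum over $k$. Part (1) gives
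$\lambda_1(r_0-r^*)-\alpha\eta r_0^2/(4l^*)<l_0-l^*$, that is,
\begin{equation}\label{rstar}
\lambda_1r^*>\frac{\alpha r_0^2}{4l^*}\,(\eta_s-\eta).
\end{equation}

(3) If $\eta\le\eta_0$, then $h_k\le\eta r_0/l^*\le\lambda_1/\alpha$, so $\alpha\|s_k\|^2\le d_k$ by \eqref{d}. Now \eqref{smooth} yields
\begin{equation}\label{descent}
d_k\le2(w_k-w_{k+1}).
\end{equation}
This proves the monotonicity, and in particular $l_k\le l_0$. If also $\eta\le\eta_s$, then (2) and (4)(i) bound $\sum_{j<k}\|g_j\|^2$ uniformly in $k$.

(4)(ii)--(iii) Once $w_j=0$, the iterates no longer move, by \eqref{d} and \eqref{descent}. We may thus assume $w_j>0$ for $j<k$, and also $w_k>0$ when bounding $w_k$. Suppose that $\gamma_j\ge\sigma(w_j)$ for $j<k$, where $\sigma$ is positive and increasing on $(0,\infty)$. For $p=1,2$, inequality \eqref{descent} gives
\begin{equation}\label{key}
\sum_{j<k}\frac{d_j}{\gamma_j^p}
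\le2\sum_{j<k}\frac{w_j-w_{j+1}}{\sigma(w_j)^p}
\le2\int_{w_k}^{w_0}\frac{dw}{\sigma(w)^p}.
\end{equation}
By \eqref{d}, the left side is the length $\sum_{j<k}\|s_j\|_{G_j}$ when $p=1$, and the time $\sum_{j<k}h_j\ge\eta kr_k/l_0$ when $p=2$.

In case (ii), $\gamma_j^2\ge\|g_j\|^2/\lambda_n$, so we can take $\sigma(w)=\sqrt{2\mu w/\lambda_n}$. Then \eqref{key} gives both claims:
\[
\frac{\eta kr_k}{l_0}\le\frac{\lambda_n}{\mu}\log\frac{w_0}{w_k},\qquad
\sqrt{\lambda_1}\sum_{j<k}\|s_j\|\le4\sqrt{\frac{\lambda_nw_0}{2\mu}}.
\]
In case (iii), $e_j\in\ker B$, so convexity gives $w_j\le g_j^\top e_j\le\gamma_jR_k$. With $\sigma(w)=w/R_k$, inequality \eqref{key} gives $\eta kr_k/l_0\le2R_k^2/w_k$. Finally, $d_j\le2w_j\le2g_j^\top e_j$, and hence
\[
\|e_{j+1}\|_{G_j}^2-\|e_j\|_{G_j}^2=h_j\,(d_j-2g_j^\top e_j)\le0.
\]
So $\|e_j\|_{G_j}$ is nonincreasing whenever $G_j$ is.
\end{proof}

\begin{remark}
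The strict inequalities $r_k>r_{k+1}$ and $r_k>r^*$ in \cite{LNTY} presuppose $g_k\ne0$. If $g_k=0$, then $\theta_k$ is a stationary point of \eqref{minp}, and the iteration is constant from that step on.
\end{remark}

\begin{remark}
The derivation of \eqref{printed} in \cite[Appendix A.2]{LNTY} rests on the claim that $\|e_j\|\le\|e_0\|$ for all $j$. On every run where this claim holds, part (4)(iii) gives \eqref{printed}. The argument for the claim bounds the norm of $I-h_jG_j^{-1}H_j$, with $H_j$ an averaged Hessian, by the size of its eigenvalues. That step is invalid in general, because the matrix is symmetric only when $G_j$ and $H_j$ commute.
\end{remark}

\section{Examples and the convex rate}\label{examples}

Both counterexamples have $\Theta=\R^n$. To obtain versions with $B\ne0$, add a variable that is constrained to vanish.

\subsection{Convex objectives}
A varying metric can carry the iterates far along a direction in which $L$ is almost flat, and the return is slow. Any amount of variation suffices when the dimension is large.

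\begin{proposition}\label{counter}
Let $\kappa>1$ and $C>0$. In some dimension $n$ there are a strongly convex quadratic $L$, a smooth metric $G(\theta)$ satisfying \eqref{ass} with $\lambda_n/\lambda_1=\kappa$, and a run of AEPG with $G_j=G(\theta_j)$, $r_0=l_0$ and $0<\eta<\min\{\eta_0,\eta_s\}$, such that for some $k\ge1$,
\[
w_k>C\,\frac{2l_0\lambda_n\|e_0\|^2}{\eta kr_k}.
\]
\end{proposition}

The right side of \eqref{printed} nevertheless controls the error for all metrics, through a different power of $w_k$.

\begin{proposition}\label{repair}
Assume \eqref{ass}. Let $L$ be convex and $\alpha$-smooth with a minimizer $\theta^*$ on $\Theta$, and let $\eta\le\eta_0$ and $w_0>0$. Then for $k\ge1$,
\[
w_k\Big(\frac{w_k}{w_0}\Big)^{2\nu}\le\frac{2l_0\lambda_n\|e_0\|^2}{\eta kr_k},
\qquad \nu:=\frac{\lambda_n-\lambda_1}{\sqrt{\lambda_1\lambda_n}}.
\]
If also $\eta\le\eta_s$, then $L(\theta_k)-L^*=O(k^{-1/(1+2\nu)})$.
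\end{proposition}

For $\lambda_1=\lambda_n$ this is exactly \eqref{printed}. Both propositions are proved in Appendix~\ref{app}.

\subsection{Nonconvex objectives}
Like gradient descent, AEPG can converge to a saddle point.

\begin{example}
Let $L(x,y)=\frac12x^2+\cos y$, $\alpha=1$, $c=2$, $G_k=I$, $\theta_0=(1,0)$ and $r_0=l_0$. Then $\eta_s=4/r_0^2>0$. Take any $0<\eta\le\min\{\eta_0,\eta_s\}$. The iterates stay on the line $y=0$, and $\nabla L(\theta_k)\to0$ by Theorem~\ref{main}(3). Hence $L(\theta_k)\to1$, whereas every local minimum of $L$ has the value $-1$.
\end{example}

\section{Discussion}\label{discuss}

The two step size restrictions have separate roles. The condition $\eta\le\eta_0$ gives the descent inequality \eqref{descent}, and with it the PL and convex estimates. The condition $\eta\le\eta_s$ keeps $r_k$ away from zero, so that those estimates tend to zero. Under both conditions, $L(\theta_k)$ converges to the global minimum for PL objectives and for convex objectives with a minimizer. For general smooth objectives, the valid conclusion is that the values converge and the projected gradients tend to zero. We do not claim that the exponent in Proposition~\ref{repair} is optimal.

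\appendix
\section{Technical proofs}\label{app}

\subsection{Proof of Proposition~\ref{counter}}
Let $\rho=(\kappa-1)/(\kappa+1)$, and write $\theta=(x,y)\in\R^m\times\R$. For $0\le\varepsilon\le1$, set
\[
L(x,y)=f(x)+\tfrac\varepsilon2y^2,\qquad
f(x)=\tfrac12x^\top\operatorname{diag}(64^{-1},\dots,64^{-m})\,x,\qquad
\theta_0=(1,\dots,1,0).
\]
Given a vector field $u(x)$ with $\|u\|\le1$, define the metric by
\[
G(\theta)^{-1}=\begin{pmatrix}I&-\rho u(x)\\-\rho u(x)^\top&1\end{pmatrix}.
\]
This matrix has its eigenvalues in $[1-\rho,1+\rho]$. So \eqref{ass} holds with $\lambda_1=1/(1+\rho)\in(\frac12,1)$ and $\lambda_n=1/(1-\rho)=\kappa\lambda_1$.

Take $\alpha=c=1$, $\eta=\frac14$ and $r_0=l_0$. Then $l^*=1<r_0<1.01$, so $\eta_0>0.49$ and $\eta_s>1.9$. By \eqref{rstar}, $r^*>0.4$. Since $1\le l_j\le l_0$, we have, for every choice of $u$ and $\varepsilon$,
\begin{equation}\label{hb}
\tfrac1{16}\le\frac{\eta r_{j+1}}{l_0}\le h_j\le\tfrac12\qquad(j\ge0).
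\end{equation}
With $\theta^*=0$, the right side of \eqref{printed} is therefore at most $32\lambda_nm/k$.

First let $\varepsilon=0$ and $u=\nabla f/\|\nabla f\|$, with $u(0)=0$. The iteration becomes
\[
x_{j+1}=x_j-h_j\nabla f(x_j),\qquad y_{j+1}=y_j+\rho\|x_{j+1}-x_j\|,
\]
so $y$ records the distance travelled by $x$. The $i$th coordinate of $x_k$ is $\prod_{j<k}(1-64^{-i}h_j)>0$. Put $k_i=16\cdot64^i$. By \eqref{hb}, this coordinate is at least $\frac78$ at step $k_{i-1}$, and at most $\exp(-1)<\frac38$ at step $k_i$. Thus $y$ grows by more than $\rho/2$ between these steps, for each $i=1,\dots,m$. Let $K=k_m$. As $f(x_j)$ is strictly decreasing, we can choose $\tau<f(x_{K-1})$ so that
\begin{equation}\label{open}
f(x_K)<\tau,\qquad y_K>\rho m/2.
\end{equation}

Now multiply $u(x)$ by $\chi(f(x))$, where $\chi:\R\to[0,1]$ is smooth, vanishes on $(-\infty,\tau]$, and equals $1$ on $[f(x_{K-1}),\infty)$. This makes $G$ smooth and leaves $\theta_0,\dots,\theta_K$ unchanged. For this fixed $G$, the point $\theta_K$ depends continuously on $\varepsilon$. So \eqref{open} still holds for $\varepsilon=1/k$, where $k>K$ is a sufficiently large integer.

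For this $\varepsilon$ and all $j\ge K$, induction gives $f(x_j)<\tau$, $G_j=I$ and $y_{j+1}=(1-h_j/k)y_j$. Hence $y_k\ge y_K/2$ by \eqref{hb}, and
\[
w_k\ge\frac{y_k^2}{2k}>\frac{\rho^2m^2}{32k}.
\]
This exceeds $32C\lambda_nm/k$ when $m>1024\,C/(\rho^2(1-\rho))$. \qed

\subsection{Proof of Proposition~\ref{repair}}
We may assume $w_k>0$. Fix $j<k$, and recall from the proof of Theorem~\ref{main} that
\begin{equation}\label{recall}
d_j\le2(w_j-w_{j+1})\le2w_j\le2g_j^\top e_j.
\end{equation}
In particular, $g_j\ne0$. Since $(G_j-\lambda_1I)(\lambda_nI-G_j)\succeq0$, we have the Kantorovich inequality
\[
2\sqrt{\lambda_1\lambda_n}\,\|G_js_j\|\|s_j\|
\le\|G_js_j\|^2+\lambda_1\lambda_n\|s_j\|^2
\le(\lambda_1+\lambda_n)\|s_j\|_{G_j}^2.
\]
By \eqref{two} and \eqref{d}, it says that $\|g_j\|^2\|s_j\|^2\le(1+\nu^2/4)d_j^2$. Hence
\[
s_j=-\frac{d_j}{\|g_j\|^2}\,g_j+z_j,\qquad z_j\perp g_j,\qquad
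\|z_j\|\le\frac{\nu d_j}{2\|g_j\|}.
\]
Adding the first component of $s_j$ to $e_j$ changes its squared norm by $d_j(d_j-2g_j^\top e_j)/\|g_j\|^2\le0$. Also $1/\|g_j\|\le\|e_j\|/w_j$ by \eqref{recall}. Therefore
\[
\|e_{j+1}\|\le\|e_j\|+\|z_j\|
\le\|e_j\|\Big(1+\nu\,\frac{w_j-w_{j+1}}{w_j}\Big)
\le\|e_j\|\Big(\frac{w_j}{w_{j+1}}\Big)^{\nu},
\]
where we used $1+\nu(1-t)\le t^{-\nu}$ for $t>0$. So $\|e_j\|w_j^\nu$ is nonincreasing, which gives $R_k^2\le\lambda_n\|e_0\|^2(w_0/w_k)^{2\nu}$. The two claims now follow from parts (4)(iii) and (2) of Theorem~\ref{main}. \qed

\end{document}
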